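# When Can Utility-Fair Prices Be Learned? A Dichotomy for Contextual Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utility fairness asks that the prices of two customers differ by at most $\delta_0$ times the difference of their baseline utilities. We determine when a seller who must learn those utilities can meet this requirement exactly and still personalize. With two or more features, imposing it on the realized policy forces linear regret, so we impose it on the distribution of each customer's price. For generalized linear demand with an analytic link and an unknown context distribution, we prove a dichotomy. If the link solves a linear differential equation with polynomial coefficients and is not a sum of exponentials, exact fairness in every period is compatible with regret $O(\sqrt{T\ln T})$. For every other analytic link, even equal expected prices for customers of equal utility force regret $\Omega(T)$. Linear and probit demand fall on the first side, and logistic and exponential demand on the second. If the context distribution is known, regret $O(\sqrt{T\ln T})$ is attainable for every link.

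**Key words:** demand learning, dynamic pricing, holonomic functions, minimax regret, utility fairness

## 1. Introduction

A seller who personalizes prices should be able to explain why two customers pay different amounts. Chen, Simchi-Levi and Wang (2023), henceforth CSW, proposed that the only acceptable explanation is a difference in utility. A policy $\pi$ is *utility fair* if
$$|\pi(x)-\pi(x')|\le\delta_0|(x-x')^\top\theta|$$
for all contexts $x,x'$, where $x^\top\theta$ is the baseline utility in the demand model. No feature is banned, but a feature may affect the price only through utility.

The constraint involves the unknown vector $\theta$, and its right-hand side vanishes on pairs that the seller cannot identify. The basic question is whether a seller can learn to personalize while treating every pair fairly at all times. CSW state that this is possible with regret $\tilde O(T^{2/3})$. We show that this guarantee cannot hold with two or more features. A nonconstant policy is fair for at most one direction of $\theta$, and finitely many purchases never reveal that direction exactly.

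This leaves open whether each customer's *prospects* can be exactly fair. A learned price is random, because it depends on earlier purchases and on the seller's coin flips. We ask that every quantile of this random price be a utility-fair function of the context. Customers of equal utility then face identical price distributions. Our contributions are as follows.

1. **A dichotomy (Theorem 1).** Among analytic links, exact fairness in distribution is compatible with sublinear regret if and only if the link is holonomic and is not a sum of exponentials. Probit and logistic demand, which are usually treated as interchangeable, lie on opposite sides.

2. **A linear lower bound (Theorem 2).** For the remaining links, any algorithm that equalizes expected prices among customers of equal utility equalizes them among almost all customers. The obstruction disappears when the context distribution is known, although that distribution carries no information about demand.

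3. **An exactly fair algorithm (Theorem 3).** In the positive cases the algorithm is fair in distribution for all pairs and periods, with no tolerance and no failure probability. Its regret is $O(\sqrt{T\ln T})$ for every $\delta_0>0$. The learning result of CSW covers only values of $\delta_0$ small enough that the optimal policy is affine.

4. **Two complements.** The policies that the algorithm realizes are approximately fair, and its trade-off between their violation and regret is optimal up to a logarithm (Proposition 1). For logistic and all other smooth links, price distributions within total variation $O(T^{-k})$ of exactly fair ones are attainable for every $k$ (Proposition 2).

Section 3 gives the model. Section 4 studies the stability of the full-information optimum, and Section 5 presents the learning results. Proofs are in the appendix.

## 2. Related Works

**Dynamic pricing.** Regret of order $\sqrt T$ is the usual benchmark for parametric demand learning, without contexts (Broder and Rusmevichientong 2012) and with them (Ban and Keskin 2021).

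**Fairness in pricing and bandits.** The model, the fairness constraint and the full-information benchmark are from CSW, whose theorem numbers we quote from the arXiv version. Chen et al. (2021) and Xu et al. (2023) study pricing that is fair between known groups. The latter equalize the expected proposed prices.

Constraining outcome distributions by a similarity metric is the individual fairness of Dwork et al. (2012). Xue et al. (2026) obtain minimax regret for contextual bandits when the metric is known. Gillen et al. (2018) and Bechavod et al. (2020) allow an unknown metric, but use an auditor and incur some violations. Here the metric is learned from purchases alone. Combining an exact ex ante guarantee with an approximate ex post one follows the approach of Aziz et al. (2024) in fair division.

**Exact guarantees from samples.** Several of our tools are adapted from earlier work.

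- Symmetrization and unbiased estimation of polynomials in means go back to Halmos (1946).
- Integration by parts recovers an index up to scale (Stoker 1986) and underlies score matching (Hyvärinen 2005).
- Bernoulli factories (Keane and O'Brien 1994) turn samples into exact distributional guarantees. Dughmi et al. (2021) use them for incentive compatibility.
- Lou et al. (2024) transform one location model into another through signed kernels. Our construction (5) is in that spirit.
- The rationality step in Lemma 5 is related to work on maps that send lines into hyperplanes (Timorin 2012).

Knowledge of the covariate distribution also plays a decisive role in conditional independence testing (Candès et al. 2018, Shah and Peters 2020). To our knowledge, the characterization of links given here is new.

## 3. Models and Assumptions

In period $t=1,\dots,T$ the seller chooses a policy $\pi_t:\mathcal X\to\mathcal I$, where $\mathcal I=[\underline p,\overline p]\subseteq[0,1]$. The choice is a measurable function of past observations and a random seed. An independent context $x_t\sim P$ arrives and is offered $p_t=\pi_t(x_t)$. The seller then observes $y_t\in\{0,1\}$, with
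$$\Pr[y_t=1\mid x_t,p_t,\text{past}]=f(x_t^\top\theta-\alpha p_t).$$
The link $f$ is known, and $\beta=(\theta,\alpha)\in\Theta\times A$ is unknown. An *instance* is a pair $(\beta,P)$. We write
$$r_u(p)=pf(u-\alpha p),\qquad R(\pi)=\mathbb E_{x\sim P}[r_{x^\top\theta}(\pi(x))],\qquad \mathcal U=\{x^\top\theta':x\in\mathcal X,\ \theta'\in\Theta\}.$$

**Assumption 1 (Contexts and parameters).** We have $d\ge2$. The sets $\mathcal X\subset\mathbb R^d$, $\Theta\subset\mathbb R^d\setminus\{0\}$ and $A\subset(0,\infty)$ are compact and convex with nonempty interior. For a fixed $L>1$, $P$ ranges over all distributions whose density with respect to the uniform distribution on $\mathcal X$ lies in $[1/L,L]$.

**Assumption 2 (Regular demand).** The link is twice continuously differentiable on an open interval $J$ containing $u-\alpha p$ for all $u\in\mathcal U$, $\alpha\in A$ and $p\in[0,\overline p]$. For $u\in\mathcal U$, $\alpha\in A$, $p\in\mathcal I$ and $v=u-\alpha p$,
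$$0<f(v)<1,\qquad f'(v)>\max\{0,\alpha pf''(v)\}.$$
The maximizer $p^*(u)$ of $r_u$ over $\mathcal I$ is always an interior point.

The inequality on $f'$ plays the role of the condition $\sigma_u>0$ in CSW. It holds wherever $f'>0\ge f''$, and near $p^*(u)$ whenever $(\ln f)''<0$. It implies
$$\partial_u\partial_pr_u(p)>0,\qquad \partial_p^2r_u(p)\le-c<0. \tag{1}$$

Throughout, $T\ge3$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\mathcal X,\Theta,A,\mathcal I,L,f,\delta_0$ and may change from line to line.

### 3.1. Fair policies and fair algorithms

**Definition 1 (Utility fairness, CSW).** The *slack* of a policy is
$$\sup_{x,x'\in\mathcal X}\big\{|\pi(x)-\pi(x')|-\delta_0|(x-x')^\top\theta|\big\}.$$
The policy is $\delta_0$-UF if its slack is zero.

Let $R^*$ be the largest revenue of a $\delta_0$-UF policy. The regret is $\mathrm{Reg}=\sum_{t\le T}(R^*-\mathbb E R(\pi_t))$. Let $\Delta$ be the difference between $R^*$ and the revenue of the best constant price. Lemma 1 shows that $\Delta>0$.

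**Definition 2 (Fairness in distribution).** An algorithm is *fair in distribution* if, for every instance, period $t$ and pair $x,x'$, the laws of $\pi_t(x)$ and $\pi_t(x')$ have a coupling $(p,p')$ with
$$|p-p'|\le\delta_0|(x-x')^\top\theta|\quad\text{almost surely.}$$

Equivalently, every quantile of $\pi_t(x)$ is a $\delta_0$-UF policy. The law is taken over the past data and the seed, so it is the conditional law of $p_t$ given $x_t=x$. In particular, a customer's price is independent of her features given her true utility.

Under Definition 2 the mean price $x\mapsto\mathbb E\pi_t(x)$ is $\delta_0$-UF. By (1) and Jensen's inequality, $\mathbb ER(\pi_t)\le R^*$ in every period. Thus $R^*$ remains the right benchmark.

## 4. Stability of the optimal fair pricing policy

Fix an instance. Let $\mathcal F$ be the set of $\delta_0$-Lipschitz curves $\varpi:\mathcal U\to\mathcal I$, extended by constants outside $\mathcal U$. The $\delta_0$-UF policies are the maps $x\mapsto\varpi(x^\top\theta)$ with $\varpi\in\mathcal F$. An optimal curve $\varpi^*$ exists by compactness. We take its values in the range of $p^*$, since clipping to that range cannot lower revenue.

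Let $u=x^\top\theta$ have density $\rho$ and support $[u_-,u_+]$. Define
$$g(s)=r_s'(\varpi^*(s)),\qquad \lambda(s)=\int_s^{u_+}g\rho,\qquad D(s)=\min\{|s-u_-|,|s-u_+|\},$$
and let $\mathcal E(\varpi)=R^*-\mathbb E r_u(\varpi(u))$. The first lemma is a quantitative form of the multiplier analysis behind Theorem 1 of CSW.

**Lemma 1.** On $(u_-,u_+)$ we have
$$\lambda\ge c\,\rho\,|g|\min\{|g|,D\}, \tag{2}$$
and $\varpi^*$ has slope $\delta_0$ wherever $\lambda>0$. For $\varpi\in\mathcal F$ and $h=\varpi-\varpi^*$,
$$\mathcal E(\varpi)\ge\int_{u_-}^{u_+}\big(\lambda|h'|+c\rho h^2\big). \tag{3}$$
Moreover, $\Delta>0$.

When the constraint binds, reducing the slope by $\varepsilon$ costs order $\varepsilon$. This is the price of a safety margin. The next lemma shows that centered noise and estimation error cost only order $\varepsilon^2$.

**Lemma 2.** Let $\varepsilon>0$.

(a) If $\varpi\in\mathcal F$, $|\xi|\le\varepsilon$ and $|\mathbb E[\xi\mid u]|\le\varepsilon^2$, then
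$$R^*-\mathbb E r_u(\varpi(u+\xi))\le C(\mathcal E(\varpi)+\varepsilon^2).$$

(b) Let $x_1,\dots,x_n\sim P$ be independent, with $n\le T$ and $\varepsilon^2\ge(\ln T)/n$. With probability at least $1-T^{-2}$, the following holds for all $(\theta',\alpha')\in\Theta\times A$ within distance $\varepsilon$ of $\beta$. Every maximizer over $\mathcal F$ of
$$\sum_{i\le n}\varpi(x_i^\top\theta')\,f\big(x_i^\top\theta'-\alpha'\varpi(x_i^\top\theta')\big) \tag{4}$$
satisfies $\mathcal E(\varpi)\le C\varepsilon^2$.

## 5. Exactly fair pricing with incomplete information

A function is *holonomic*, or D-finite (Stanley 1980), if $\sum_{k=0}^Kb_k(v)f^{(k)}(v)=0$ for some polynomials $b_k$ that are not all zero. It is an *exponential sum* if it equals a finite sum $\sum_jc_je^{\nu_jv}$ with complex constants $c_j,\nu_j$. The exponent $\nu_j=0$ is allowed.

**Definition 3.** A real-analytic link on $J$ is *admissible* if it is holonomic and is not an exponential sum.

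**Theorem 1 (Dichotomy).** Suppose Assumptions 1 and 2 hold and $f$ is real-analytic on $J$. The minimax regret over algorithms that are fair in distribution is

- $O(\sqrt{T\ln T})$ if $f$ is admissible;
- $\Omega(T)$ otherwise.

If $P$ is known, so that only instances with that $P$ are considered, the minimax regret is $O(\sqrt{T\ln T})$ for every link satisfying Assumption 2.

Theorem 1 follows from Theorem 2, Lemma 4 and Theorem 3 below.

**Example 1 (Linear demand).** The link $f(v)=v$ solves $f''=0$ and is admissible.

**Example 2 (Probit and Student demand).** The probit link solves $f''+vf'=0$. The distribution function of Student's $t_\nu$ solves $(\nu+v^2)f''+(\nu+1)vf'=0$. Both are admissible.

**Example 3 (Logistic demand).** The link $e^v/(1+e^v)$ is not holonomic. It has infinitely many complex poles, and at a pole where the leading coefficient $b_K$ is nonzero, the term $b_Kf^{(K)}$ cannot be cancelled.

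**Example 4 (Exponential demand).** The link $1-e^{-v}$ is an exponential sum, so it is not admissible.

Both directions of the proof use the following reformulation. Let $V$ be the real span of $1,f,f',f'',\dots$.

**Lemma 3.** A real-analytic link is admissible if and only if $\sum_{j=0}^m v^j\psi_j(v)\equiv0$ for some $\psi_0,\dots,\psi_m\in V$ with $\psi_m\not\equiv0$. If it is not admissible, every linearly independent family in $V$ is also linearly independent over the polynomial ring $\mathbb R[v]$.

### 5.1. Lower bounds

We first explain why fairness cannot be imposed exactly on realized policies.

**Proposition 1.** Fix an instance with $\theta$ in the interior of $\Theta$. Suppose that, under every instance with the same $P$, all of $\pi_1,\dots,\pi_T$ have slack at most $\zeta$ with probability at least $1-\eta$.

(a) If $\zeta=0$, then with probability at least $1-2\eta$ all the policies are constant, and hence $\sum_t(R^*-R(\pi_t))\ge\Delta T$.

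(b) There are $c,\zeta_0>0$, depending on the instance, with the following property. If $0<\zeta\le\zeta_0$, $\eta\le\Delta/24$ and the algorithm is fair in distribution, then $\mathrm{Reg}\ge c\min\{T,\zeta^{-2}\}$.

**Remark 1.** By part (a), the two claims in Theorem 4 of CSW cannot both hold when $d\ge2$. A setting that meets their assumptions and ours is $f(v)=v$, uniform contexts on $[0.3,0.4]^2$, $\mathcal I=[0.25,0.45]$, $\beta$ near $(1,1,1)$ and small $\delta_0$. Their proof bounds $|(x-x')^\top(\hat\theta-\theta)|$ by a multiple of $|(x-x')^\top\theta|$, which fails for customers of equal utility. Their $\Omega(T^{2/3})$ lower bound concerns realized policies, so it does not conflict with Theorem 1.

Our main lower bound needs much less than Definition 2.

**Theorem 2 (No fair personalization).** Let $f$ be real-analytic and not admissible, and fix $t$. Suppose that, under every instance,
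$$\mathbb E\pi_t(x)=\mathbb E\pi_t(x')\quad\text{whenever }x^\top\theta=x'^\top\theta.$$
Then, under every instance, $\mathbb E\pi_t(x)$ is almost everywhere constant in $x$. If the hypothesis holds for all $t$, then $\mathrm{Reg}\ge\Delta T$ on every instance.

The idea is that a weighted average of the gradient of a fair price is a statistic whose mean is parallel to $\theta$. Since $P$ is unknown, this remains true after conditioning on the set of past contexts. Expanding at $\alpha=0$ gives finite identities between the coordinates of $\theta$ and products of derivatives of $f$. For generic contexts, such identities can only come from a relation as in Lemma 3.

### 5.2. Algorithm design

An *experimental observation* $(x,p,y)$ comes from posting a constant price drawn uniformly from $\mathcal I$. A *direction statistic* is a bounded $d\times d$ matrix $\hat M$, computed from a fixed number $k_0$ of experimental observations, such that under every instance
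$$\mathbb E\hat M=\mu\,\frac{\theta\theta^\top}{\|\theta\|^2},\qquad\mu\ge\mu_0.$$
The constant $\mu_0>0$ is known, while $\mu$ may depend on the instance.

**Lemma 4.** A direction statistic exists if $f$ is admissible. One also exists if $P$ is known.

To see why a differential equation helps, consider probit demand $Q(x,p)=f(x^\top\theta-\alpha p)$. It satisfies
$$\partial_p^2Q=(\alpha x^\top\theta-\alpha^2p)\,\partial_pQ.$$
The seller controls the price distribution, so price derivatives can be removed by integration by parts. This leaves linear equations for $(\alpha\theta,\alpha^2)$ whose coefficients are means of observable quantities. Solving them without dividing by the determinant gives a polynomial in those means, which has an unbiased estimator.

A direction statistic controls only a mean. To control the whole price distribution, let $\varphi$ be the probability density proportional to $\operatorname{sech}(s/\tau)$. For $|w_1|,|w_2|,|w_3|\le\tau/2$, set
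$$\varphi[w]=\varphi-w_1\varphi'+\frac{w_1w_2}{2}\varphi''-\frac{w_1w_2w_3}{6}\varphi'''. \tag{5}$$
Direct differentiation gives $|\varphi^{(k)}|\le k!\,\tau^{-k}\varphi$ for $k\le3$. Hence $\varphi[w]$ is a probability density between $\varphi/8$ and $2\varphi$. It is affine in each $w_j$, so its average over independent $w_j$ depends only on their means.

Write $z=(x,-p)$ and $H=\mathbb E[f'(z^\top\beta)zz^\top]$ for an experimental observation. Our assumptions give a known $h_0>0$ with $H\succeq h_0\,\mathrm{Id}$. The *fit* on a sample is a minimizer over $\beta'\in\Theta\times A$ of $\sum_i\{\Lambda(z_i^\top\beta')-y_iz_i^\top\beta'\}$, where $\Lambda'=f$.

---

**Algorithm 1.** The inputs are a direction statistic, an integer $n$ and constants $\kappa_1,\kappa_2$. Put $\epsilon=\sqrt{(\ln T)/n}$.

1. **Experiment.** Collect $T_0=(7k_0+5)n$ experimental observations. Steps 2, 3 and 5 use disjoint parts of them.

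2. **Pilot.** Compute the fit $\tilde\beta$ on $n$ observations. Let $\tilde H=\frac1n\sum_i f'(z_i^\top\tilde\beta)z_iz_i^\top$, with eigenvalues below $h_0/2$ raised to $h_0/2$. Let $\tilde\mu$ be the larger of $\mu_0$ and the average trace of $n$ independent copies of $\hat M$.

3. **Directions.** For each $i\le n$ and $j\le3$, take a fresh observation $(z,y)$ and two fresh copies $\hat M,\hat M'$. Let $\hat\theta$ be the first $d$ coordinates of $\tilde\beta+\tilde H^{-1}z(y-f(z^\top\tilde\beta))$, and set
$$W_{ij}=\frac{1-\kappa_1\epsilon^2}{\tilde\mu}\Big(2-\frac{\operatorname{tr}\hat M'}{\tilde\mu}\Big)\hat M\hat\theta.$$
Take $\tau$ in (5) to be twice a deterministic constant bound on $\sup_x|x^\top W_{ij}|$.

4. **Score.** Draw independent $U_1,\dots,U_n$ uniform on $(0,1)$ and a standard normal $N$. Let $Z_i(x)$ be the $U_i$-quantile of $\varphi[x^\top W_{i1},x^\top W_{i2},x^\top W_{i3}]$, and set
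$$\hat u(x)=\frac1n\sum_{i\le n}Z_i(x)+\frac N{\sqrt n}.$$
With probability $\kappa_2/n$, replace the function $\hat u$ by a constant drawn uniformly from $\mathcal U$.

5. **Price curve.** On the last $n$ observations, compute a new fit $(\theta',\alpha')$ and a maximizer $\hat\varpi\in\mathcal F$ of (4).

6. **Commit.** Use $\pi_t(x)=\hat\varpi(\hat u(x))$ for all $t>T_0$.

---

Step 5 is a concave program in the $n$ values $\varpi(x_i^\top\theta')$, followed by linear interpolation.

### 5.3. Fairness and regret guarantees

**Theorem 3.** Suppose Assumptions 1 and 2 hold and a direction statistic exists. There are constants $\kappa_1,\kappa_2,C$ such that, for $C\ln T\le n\le T/C$, Algorithm 1 satisfies the following on every instance.

1. **(Exact fairness.)** It is fair in distribution.
2. **(Realized policies.)** With probability at least $1-C/n$, all its policies have slack at most $C\sqrt{(\ln T)/n}$.
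3. **(Regret.)** $\mathrm{Reg}\le C\big(n+T(\ln T)/n\big)$.

The choice $n=\lceil\sqrt{T\ln T}\rceil$ gives regret $O(\sqrt{T\ln T})$ and slack $\tilde O(T^{-1/4})$. The improvement over $T^{2/3}$ comes from Step 3, where the safety margin is of order $\epsilon^2$ rather than $\epsilon$. For every $n\ge\sqrt{T\ln T}$ in the stated range, Proposition 1(b) shows that the regret is optimal for the attained slack, up to a factor $O(\ln T)$.

**Remark 2.** The exponent $1/2$ in Theorem 1 cannot be improved in general, by the uninformative-price argument of Broder and Rusmevichientong (2012). Take $f(v)=v$ and $\delta_0\ge1/(2\min A)$, so that $\mathrm{Reg}=\alpha\sum_t\mathbb E(p_t-p^*(x_t^\top\theta))^2$. Compare an interior $\beta$ with $((1+s)\theta,(1+2s)\alpha)$, where $s=T^{-1/4}$. The purchase probabilities differ by $2s\alpha|p-p^*|$, so the Kullback–Leibler divergence is at most $Cs^2\,\mathrm{Reg}$. The optimal prices differ by at least $cs$. By Pinsker's inequality, one of the two regrets is $\Omega(\sqrt T)$.

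Finally, the obstruction in Theorem 2 is specific to exact equality.

**Proposition 2.** Let $f$ be infinitely differentiable on $J$, let $P$ be unknown, and fix $k\ge1$. There is an algorithm with $\mathrm{Reg}\le C_k\sqrt{T\ln T}$ and the following property. For every instance and period, there are laws $(Q_x)_{x\in\mathcal X}$ satisfying the coupling condition of Definition 2 such that the law of each $\pi_t(x)$ is within total variation $C_kT^{-k}$ of $Q_x$.

## 6. Conclusions

With several features, exact utility fairness of realized prices is incompatible with learning. Exact fairness of price distributions is compatible with regret $O(\sqrt{T\ln T})$, provided that the context distribution is known or the link is admissible. Among analytic links, admissibility is also necessary when the context distribution is unknown.

Three questions remain. We treated $d$ as fixed, and the constants in Lemma 4 may be large. For particular nonlinear admissible links, the optimal regret may be below $\sqrt T$. For logistic demand, we have not determined how fast the distance to exact fairness can decay, beyond showing that it can beat every fixed power of $T$.

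---

# Appendix: Proofs

## EC.1. Proofs of the lemmas in Section 4

The density $\rho$ is bounded, and $\rho(s)$ is within constant factors of the $(d-1)$-dimensional volume of the slice $\{x\in\mathcal X:x^\top\theta=s\}$. By convexity, shrinking a slice toward a point of utility $u_-$ or $u_+$ keeps it inside $\mathcal X$. Shrinking by ratios of at least $1/2$ gives two comparisons. First, $\rho(s')$ and $\rho(s)$ are comparable when $|s'-s|\le D(s)/2$. Second, $\rho(s')\le C\rho(s)$ when $s'$ lies between $s$ and the nearer endpoint. Thus, if $F$ is the distribution function of $u$ and $s\in(u_-,u_+)$,
$$c\rho(s)\le\rho(s')\le C\rho(s)\ \text{ for }|s'-s|\le D(s)/2,\qquad \min\{F(s),1-F(s)\}\le C\rho(s)D(s). \tag{6}$$
The function $g$ is bounded and $L_g$-Lipschitz on $\mathcal U$, for a constant $L_g$.

### EC.1.1. Proof of Lemma 1

The values of $\varpi^*$ are interior. For any $\delta_0$-Lipschitz function $\varpi$, a small step from $\varpi^*$ toward $\varpi$ is therefore feasible, and so $\mathbb E[g(\varpi-\varpi^*)]\le0$. Taking $\varpi=\varpi^*\pm1$ gives $\lambda(u_-)=0$. Integration by parts then yields $\mathbb E[gh]=\int\lambda h'$ for every Lipschitz $h$. Taking $\varpi'=\delta_0\operatorname{sgn}\lambda$ shows that $\varpi^*$ has slope $\delta_0\operatorname{sgn}\lambda$ on the open set $\{\lambda\ne0\}$.

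Suppose $(s_1,s_2)$ is a component of $\{\lambda<0\}$. There $\varpi^*$ decreases, so $g$ increases by (1). But for $s\in(s_1,s_2)$,
$$\int_{s_1}^sg\rho=-\lambda(s)>0>\lambda(s)=\int_s^{s_2}g\rho,$$
which is impossible for increasing $g$. Hence $\lambda\ge0$.

Fix $s$ and put $e=\frac12\min\{D(s),|g(s)|/L_g\}$. On $[s-e,s+e]$, $g$ has the sign of $g(s)$ and $|g|\ge|g(s)|/2$. If $g(s)>0$, then $\lambda(s+e)\ge0$ gives $\lambda(s)\ge\int_s^{s+e}g\rho$. If $g(s)<0$, then $\lambda(s-e)\ge0$ gives $\lambda(s)\ge\int_{s-e}^s|g|\rho$. In both cases (6) yields (2).

For $\varpi\in\mathcal F$ we have $h'\le0$ almost everywhere on $\{\lambda>0\}$, so $\mathbb E[gh]=-\int\lambda|h'|$. Strong concavity gives $r_u(\varpi)\le r_u(\varpi^*)+gh-ch^2$, and (3) follows.

If a constant price were optimal, (3) would make $\varpi^*$ constant on $[u_-,u_+]$. Then $\lambda\equiv0$, so $g\equiv0$ there. This contradicts (1), by which $g$ is strictly increasing when $\varpi^*$ is constant. Hence $\Delta>0$. $\square$

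### EC.1.2. Proof of Lemma 2

In part (b), enlarge $\varepsilon$ by a constant factor so that $|x^\top(\theta'-\theta)|\le\varepsilon$ on $\mathcal X$. In both parts we may assume $\varepsilon\le1$. Define a weight on $\mathcal U$ by
$$\omega(s)=\begin{cases}\varepsilon\big(\rho(s)+\sqrt{\rho(s)D(s)}\big)+\varepsilon^2,& s\in[u_-,u_+],\ D(s)\ge2\varepsilon,\\ \varepsilon,&D(s)<2\varepsilon,\\0,&\text{otherwise.}\end{cases}$$
Then $\int\omega\le C\varepsilon$, and (6) gives $\Pr[|u-s|\le\varepsilon]\le C\omega(s)$. We claim that, for all $K\ge1$ and $\varpi\in\mathcal F$,
$$\int\omega\,(|g||h'|+|h|)\le C\mathcal E(\varpi)/K+CK\varepsilon^2. \tag{7}$$
The set $\{D<2\varepsilon\}$ and the summand $\varepsilon^2$ contribute $O(\varepsilon^2)$. Three terms remain.

- Where $\min\{|g|,D\}\ge K\varepsilon$, (2) gives $\varepsilon\rho|g|\le C\lambda/K$. Over the remaining points, $\varepsilon\rho|g||h'|$ integrates to at most $CK\varepsilon^2$.
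- Since $|g|D\le C\min\{|g|,D\}$, (2) gives $\varepsilon\sqrt{\rho D}\,|g|\le C\varepsilon\sqrt\lambda\le\lambda/K+CK\varepsilon^2$.
- We have $\varepsilon(\rho+\sqrt{\rho D})|h|\le C\varepsilon\sqrt\rho\,|h|\le\rho h^2/K+CK\varepsilon^2$.

Together with (3), these bounds prove (7).

*Part (a).* By Taylor's theorem,
$$r_u(\varpi(u))-r_u(\varpi(u+\xi))\le-g(u)\{\varpi(u+\xi)-\varpi(u)\}+C\varepsilon(|h(u)|+\varepsilon).$$
By (3), the last term has mean at most $C(\mathcal E(\varpi)+\varepsilon^2)$. In the first term write $\varpi=h+\varpi^*$. The contribution of $h$ has mean at most
$$\int|h'(s)|\,\mathbb E\big[|g(u)|\mathbf 1\{|u-s|\le\varepsilon\}\big]ds\le C\int\omega|h'|(|g|+\varepsilon),$$
which is at most $C(\mathcal E(\varpi)+\varepsilon^2)$ by (7).

For the contribution of $\varpi^*$, the events $\{|g(u)|\le L_g\varepsilon\}$ and $\{D(u)\le\varepsilon\}$ each give $O(\varepsilon^2)$. Outside them, (2) shows that $\lambda>0$ on $[u-\varepsilon,u+\varepsilon]$. There $\varpi^*(u+\xi)-\varpi^*(u)=\delta_0\xi$, whose conditional mean is $O(\varepsilon^2)$. This proves (a).

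*Part (b).* Let $F_n$ and $\hat F$ be the empirical distribution functions of the $x_i^\top\theta$ and the $x_i^\top\theta'$, respectively. Apply Bernstein's inequality at the points $F^{-1}(j/n)$ and use monotonicity between them. With probability at least $1-T^{-2}$,
$$|F_n-F|\le C\big(\varepsilon\sqrt{F(1-F)}+\varepsilon^2\big)\quad\text{everywhere.}$$
Since $F_n(s-\varepsilon)\le\hat F(s)\le F_n(s+\varepsilon)$, (6) gives $|\hat F-F|\le C\omega$ on $\mathcal U$.

Let $\varpi$ maximize (4). Put $\ell(s)=r_s(\varpi^*(s))-r_s(\varpi(s))$, and define $\tilde\ell$ in the same way with $\alpha'$ in place of $\alpha$ in $r_s$. Then $\int\tilde\ell\,d\hat F\le0$. Bounded second derivatives give
$$|\ell-\tilde\ell|\le C\varepsilon|h|,\qquad|\ell'|\le|g||h'|+C|h|.$$
Also, by (3) and integration by parts,
$$\int|h|\,d\hat F\le\mathbb E|h|+C\int\omega\le C\sqrt{\mathcal E(\varpi)}+C\varepsilon.$$
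Integrating by parts once more and using (7),
$$\mathcal E(\varpi)=\int\ell\,dF\le\int|\hat F-F||\ell'|+\int|\ell-\tilde\ell|\,d\hat F\le\frac{C\mathcal E(\varpi)}K+CK\varepsilon^2+C\varepsilon\sqrt{\mathcal E(\varpi)}.$$
Taking $K$ to be a large constant proves (b). $\square$

## EC.2. Proofs of Lemma 3 and Proposition 1

### EC.2.1. Proof of Lemma 3

Suppose $V$ is infinite-dimensional. Then $f$ is not an exponential sum, and $1,f,f',\dots$ are linearly independent. A relation as in the lemma is therefore the same as an identity $b_*+\sum_kb_kf^{(k)}=0$ with polynomial coefficients that are not all zero. Repeated differentiation removes $b_*$ and preserves the coefficient of the highest derivative. So a relation exists exactly when $f$ is holonomic.

Suppose $V$ is finite-dimensional. Then $f$ solves a linear equation with constant coefficients. It is holonomic and has the form $\sum_\nu b_\nu(v)e^{\nu v}$ with nonzero polynomials $b_\nu$. The complex span of $V$ is spanned by $1$ and the functions $v^je^{\nu v}$ with $j\le\deg b_\nu$.

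If every $b_\nu$ is constant, no relation exists, because distinct exponentials are independent over $\mathbb C[v]$. Otherwise $f$ is not an exponential sum. For a $\nu$ with $\deg b_\nu\ge1$, the real part of $v\cdot e^{\nu v}-1\cdot(ve^{\nu v})=0$ is then a relation.

For the last statement, collect powers of $v$ in a nontrivial dependence over $\mathbb R[v]$ among linearly independent elements of $V$. This gives a relation as in the lemma. $\square$

### EC.2.2. Proof of Proposition 1

Let $\pi$ have slack at most $\zeta$ for two vectors $\theta,\theta'$ at angle $\vartheta\in(0,\pi/2)$. Let $\mathcal X_e$ be the convex set of points of $\mathcal X$ at distance at least $e$ from its boundary.

Any vector $v$ can be written as $v_1+v_2$ with $v_1\perp\theta$, $v_2\perp\theta'$ and $\|v_1\|\le\|v\|/\sin\vartheta$. To see this, take $v_1$ along the component of $\theta'$ orthogonal to $\theta$. Thus two points of $\mathcal X_e$ within distance $e\sin\vartheta$ are joined by two moves inside $\mathcal X$, each of which changes the price by at most $\zeta$. Subdividing segments gives
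$$\sup_{x,x'\in\mathcal X_e}|\pi(x)-\pi(x')|\le2\zeta\Big(1+\frac{\operatorname{diam}\mathcal X}{e\sin\vartheta}\Big). \tag{8}$$

Purchase probabilities are bounded away from $0$ and $1$. By Pinsker's inequality, replacing $\theta$ by $\theta'$ therefore changes the law of the seed and the first $t$ observations by at most $C\sqrt t\,\|\theta-\theta'\|$ in total variation.

(a) Under $\theta$, all policies have zero slack for both vectors with probability at least $1-2\eta-C\sqrt T\|\theta-\theta'\|$. By (8) and continuity, they are then constant. Let $\theta'\to\theta$.

(b) Choose $e$ with $P(\mathcal X\setminus\mathcal X_e)\le\Delta/4$. Choose $\theta'$ with $\sin\vartheta=K\zeta$ and $\|\theta'-\theta\|\le CK\zeta$. For $K$ large and $\zeta_0$ small, (8) shows that a policy with slack at most $\zeta$ for both vectors earns at most $\Delta/2$ more than some constant price. Its revenue is thus at most $R^*-\Delta/2$.

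For $t\le c\zeta^{-2}$, this applies to $\pi_t$ with probability at least $1-2\eta-\Delta/24\ge1-\Delta/8$. Revenues lie in $[0,1]$, so each such period has expected regret at least $\frac78\cdot\frac\Delta2-\frac\Delta8\ge\frac\Delta4$. All other periods have nonnegative expected regret, by Section 3.1. $\square$

## EC.3. Proof of Theorem 2

### EC.3.1. Ridge functions in generic directions

**Lemma 5.** Let $\mathcal H$ be a finite-dimensional space of real-analytic functions on an open disc $\mathcal D\subset\mathbb R^2$. Let $\psi_1,\dots,\psi_m$ be real-analytic on $J$ and linearly independent over $\mathbb R[v]$. For almost every $z\in\mathbb R^2$ with $z^\top\mathcal D\subseteq J$, an identity
$$\sum_kh_k(s)\,\psi_k(z^\top s)=0\ \text{ on }\mathcal D,\qquad h_k\in\mathcal H,$$
forces $h_1=\dots=h_m=0$.

*Proof.* Assume $\mathcal H\ne\{0\}$, and let $\mathbf h$ be a vector of basis functions. Translate and dilate the coordinates so that $\mathcal D\supset[0,1]\times[-1,1]$. This changes $z^\top s$ only by an affine map.

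For $|a|<1$ and $\sigma\in\mathbb R$, consider the chord of $\mathcal D$ through $(0,a)$ with slope $\sigma$. Let $E_{a,\sigma}$ be the span of the values of $\mathbf h$ on this chord, and let $\Pi(a,\sigma)$ be the orthogonal projector onto $E_{a,\sigma}$. By analyticity, $E_{a,\sigma}$ is also spanned by the derivatives $(\partial_1+\sigma\partial_2)^j\mathbf h$, $j\ge0$, at any single point of the chord.

*Step 1: $\Pi$ is rational in each endpoint.* Let $r$ be the largest dimension of the spaces $E_{a,\sigma}$. Choose $r$ of the derivatives at $(0,a)$ as the columns of a matrix $B(a,\sigma)$, so that $\det B^\top B\not\equiv0$. The entries of $B$ are analytic in $a$ and polynomial in $\sigma$. On the dense set where this determinant is nonzero,
$$\Pi=B(B^\top B)^{-1}B^\top. \tag{9}$$
Put $b=a+\sigma$ and pick a point of that set with $|b|<1$. At this point, also choose $r$ independent derivatives at $(1,b)$. Both families remain independent on a small open rectangle in the variables $(a,b)$, so both span $E_{a,\sigma}$ there.

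The first family shows that $\Pi$ is rational in $b$, of bounded degree, for each fixed $a$. The second shows that it is rational in $a$ for each fixed $b$.

*Step 2: $\Pi$ is jointly rational.* This step is classical, and we include the argument. Let $e(a,b)$ be an entry of $\Pi$, and let $l$ bound the degrees of its numerator and denominator in $b$. Form the vector
$$\mathbf e(a,b)=(1,b,\dots,b^l,\ e,be,\dots,b^le).$$
For each $a$, its components are linearly dependent functions of $b$. Hence $\det[\mathbf e(a,b_1),\dots,\mathbf e(a,b_{2l+2})]=0$ for all $a$ and all $b_i$.

The vectors $\mathbf e(\cdot,b)$ therefore span a proper subspace of $\mathbb R(a)^{2l+2}$ over the field $\mathbb R(a)$ of rational functions. Some nonzero vector of polynomials in $a$ annihilates all of them. This expresses $e$ as a ratio of polynomials in $(a,b)$.

Consequently $q\Pi=Q$ on the rectangle, for a nonzero polynomial $q(a,\sigma)$ and a polynomial matrix $Q(a,\sigma)$. Multiply by $\det B^\top B$, use (9), and continue analytically. We obtain $\Pi=Q/q$ at every point of $(-1,1)\times\mathbb R$ where $q\det B^\top B\ne0$.

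*Step 3: parallel chords.* For all but finitely many $\sigma$, the function $q\det B^\top B$ is nonzero on an interval of values of $a$. Almost every $z$ is nonzero and perpendicular to $(1,\sigma)$ for such a $\sigma$. On the chord with intercept $a$, the argument of the $\psi_k$ has a constant value $v(a)$, and $v$ is a nonconstant affine function.

Write $h_k=c_k^\top\mathbf h$. The assumed identity says that $\sum_k\psi_k(v(a))c_k\perp E_{a,\sigma}$. On the interval, therefore,
$$\sum_k\psi_k(v(a))\,Q(a,\sigma)c_k=0.$$
The vectors $Q(a,\sigma)c_k$ are polynomial in $v(a)$. By analyticity and independence over $\mathbb R[v]$, they all vanish. So each $h_k$ vanishes on all these chords, whose union has interior points. Hence $h_k=0$. $\square$

**Corollary 1.** Let $\mathcal D$ and $\psi_1,\dots,\psi_m$ be as in Lemma 5, and let $n\ge0$. For almost every $(z_1,\dots,z_n)$ with all $z_i^\top\mathcal D\subseteq J$, the functions
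$$s\mapsto s_j\prod_{i\le n}\psi_{k_i}(z_i^\top s),\qquad j\in\{1,2\},\quad k_1,\dots,k_n\le m,$$
are linearly independent on $\mathcal D$.

*Proof.* The case $n=0$ is clear. For the induction step, apply Lemma 5 with $\mathcal H$ equal to the span of the functions for $n-1$. The exceptional set is measurable, being the zero set of a Gram determinant computed on a smaller closed disc. Fubini's theorem completes the step. $\square$

### EC.3.2. Completing the proof of Theorem 2

Write $a\wedge\theta=a\theta^\top-\theta a^\top$. For $\theta\ne0$, this vanishes exactly when $a$ is a multiple of $\theta$.

*Step 1: a statistic with mean parallel to $\theta$.* Let $\chi$ be smooth with compact support in the interior of $\mathcal X$, and put
$$S=\int\pi_t(x)\nabla\chi(x)\,dx.$$
This is a bounded function of the seed and the first $n=t-1$ observations. If $\xi\perp\theta$, then $\mathbb E\pi_t$ is constant on every chord parallel to $\xi$, so $\xi^\top\mathbb ES=0$. Hence $\mathbb ES\wedge\theta=0$ under every instance.

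*Step 2: conditioning on the contexts.* Write $f_1=f$ and $f_0=1-f$. Given contexts $\mathbf x=(x_1,\dots,x_n)$, outcomes $\mathbf y$ and the seed, the prices $p_i$ and the value of $S$ are determined. The conditional mean of $S$ given $\mathbf x$ is therefore
$$\sum_{\mathbf y\in\{0,1\}^n}\mathbb E_{\rm seed}\Big[S\prod_{i\le n}f_{y_i}(x_i^\top\theta-\alpha p_i)\Big]. \tag{10}$$
This formula covers adaptive algorithms, and it does not involve $P$. Let $G(\mathbf x;\beta)$ be its average over all permutations of $\mathbf x$. Then $\int(G\wedge\theta)\,dP^{\otimes n}=0$ for every allowed $P$.

For bounded measurable $e_1,\dots,e_n$ and small $a_1,\dots,a_n$, the density proportional to $1+\sum_ia_ie_i$ is allowed, because $L>1$. Extracting the coefficient of $a_1\cdots a_n$ and using symmetry gives
$$\int(G\wedge\theta)\prod_ie_i(x_i)\,d\mathbf x=0.$$
So for each $\beta$ we have $G\wedge\theta=0$ for almost every $\mathbf x$. Using a countable dense set of parameters and continuity in $\beta$, we may choose one null set for all $\beta\in\Theta\times A$.

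*Step 3: expansion at $\alpha=0$.* The set
$$\mathcal O=\{(\theta,\alpha)\in\mathbb R^{d+1}:x^\top\theta-\alpha p\in J\text{ for all }x\in\mathcal X,\ p\in\mathcal I\}$$
is open and convex. It contains $\Theta\times A$ and $\Theta\times\{0\}$. The link has a bounded holomorphic extension near each compact subinterval of $J$, so (10) is real-analytic on $\mathcal O$. The identity $G\wedge\theta=0$ therefore extends to $\mathcal O$.

Let $G_l(\theta)=\partial_\alpha^lG(\mathbf x;\theta,0)$. Then $G_l\wedge\theta=0$. Let $\psi_1,\dots,\psi_m$ be a basis of the span of $1,f,\dots,f^{(l)}$. By (10), each coordinate of $G_l$ is a finite linear combination of the products $\prod_i\psi_{k_i}(x_i^\top\theta)$, with coefficients that do not depend on $\theta$. By Lemma 3, the $\psi_k$ are independent over $\mathbb R[v]$.

*Step 4: restriction to planes.* Fix $\theta^\circ$ in the interior of $\Theta$. Choose orthonormal vectors $v_1,v_2$ whose span contains $\theta^\circ$. Parametrize a small disc around $\theta^\circ$ in this plane by $\theta=s_1v_1+s_2v_2$. On the disc,
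$$s_2\,v_1^\top G_l-s_1\,v_2^\top G_l=0.$$
Apply Corollary 1 with $z_i=(v_1^\top x_i,v_2^\top x_i)$. For almost every $\mathbf x$, both $v_1^\top G_l$ and $v_2^\top G_l$ vanish on the disc. Since $G_l(\theta^\circ)$ is a multiple of $\theta^\circ$, it is zero.

Let $\theta^\circ$ range over a countable dense set and $l$ over all nonnegative integers. For almost every $\mathbf x$, every $G_l$ vanishes on $\Theta$. By analyticity, $G(\mathbf x;\cdot)\equiv0$ on $\mathcal O$.

*Step 5: conclusion.* We have shown that $\int\mathbb E\pi_t(x)\nabla\chi(x)\,dx=0$ for every $\chi$ and every instance. So $\mathbb E\pi_t$ has zero distributional gradient and is almost everywhere constant. By (1) and Jensen's inequality, $\mathbb ER(\pi_t)\le R^*-\Delta$. Summing over $t$ gives the regret bound. $\square$

## EC.4. Proof of Lemma 4

**Known context distribution.** Let $\varrho$ be the Lebesgue density of $P$. Let $\chi$ be a smooth probability density with compact support in the interior of $\mathcal X$, and set $\hat S=-y\nabla\chi(x)/\varrho(x)$. Integration by parts gives
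$$\mathbb E\hat S=\theta\;\mathbb E_p\int\chi(x)f'(x^\top\theta-\alpha p)\,dx.$$
The scalar factor is bounded below by a positive constant. So $\hat M=\hat S_1\hat S_2^\top$, formed from two independent copies, is a direction statistic.

**Admissible link.** Write the relation of Lemma 3 as
$$b_*(v)+\sum_{k=0}^Kb_k(v)f^{(k)}(v)=0. \tag{11}$$
The polynomials have degree at most $m$, and their coefficients of $v^m$ combine to give $\psi_m\not\equiv0$.

*Step 1: the space of differential equations.* Let $\mathcal V$ be the space of tuples $\mathbf a=(a_*,a_0,\dots,a_K)$ of polynomials in $(x,p)$ of total degree at most $m$, with a fixed Euclidean norm. Define
$$\mathcal L_\beta\mathbf a=a_*+\sum_ka_k\,\partial_p^k\big[f(x^\top\theta-\alpha p)\big]\quad\text{on }\mathcal X\times\mathcal I.$$
Let $\mathcal N_\beta=\ker\mathcal L_\beta$, and let $\Pi_\beta$ be the orthogonal projector onto it.

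Substitute $p=(x^\top\theta-v)/\alpha$ and multiply $a_k$ by $(-\alpha)^k$. This is an invertible linear map on tuples, and it is continuous in $\beta$. By analyticity, it carries $\mathcal N_\beta$ onto the space of tuples satisfying
$$a_*(x,v)+\sum_ka_k(x,v)f^{(k)}(v)=0\quad\text{on }\mathbb R^d\times J.$$
That space does not depend on $\beta$. Hence $\mathcal N_\beta$ has a known constant codimension $r$, and $\Pi_\beta$ is continuous in $\beta$.

*Step 2: $\mathcal N_\beta$ is the kernel of a matrix of means.* Put $w(p)=((p-\underline p)(\overline p-p))^K$. Let $\chi_1,\chi_2,\dots$ be the products of $w$ with the monomials in $(x,p)$ of degree at most $l$, where $l$ is chosen below. For an experimental observation, define the matrix $\Gamma$ by $(\Gamma\mathbf a)_i=\mathbb E[\chi_i\mathcal L_\beta\mathbf a]$. Integration by parts in $p$ has no boundary terms, so
$$(\Gamma\mathbf a)_i=\mathbb E\Big[\chi_ia_*+y\sum_k(-1)^k\partial_p^k(\chi_ia_k)\Big].$$
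Thus $\Gamma$ is the mean of a known bounded function $\hat\Gamma(x,p,y)$.

Consider the set of functions $e=\mathcal L_\beta\mathbf a$ with $\beta\in\Theta\times A$, $\mathbf a\perp\mathcal N_\beta$ and $\|\mathbf a\|=1$. It is compact in the uniform norm and does not contain zero. By Assumption 1, $\mathbb E[we^2]\ge c_1>0$ uniformly over this set and over $P$.

By the Weierstrass theorem and compactness, there is a finite list of polynomials such that each $e$ is uniformly close enough to one of them, say $\tilde e$, to ensure $\mathbb E[we\tilde e]\ge c_1/2$. Let $l$ be the largest degree in the list. Then $\|\Gamma\mathbf a\|\ge c\|\mathbf a\|$ for $\mathbf a\perp\mathcal N_\beta$. So $\ker\Gamma=\mathcal N_\beta$, and the nonzero eigenvalues $\nu_1,\dots,\nu_r$ of $\Gamma^\top\Gamma$ are uniformly bounded below.

Define
$$Q=\prod_{i\le r}(\nu_i\,\mathrm{Id}-\Gamma^\top\Gamma)=\Big(\prod_{i\le r}\nu_i\Big)\Pi_\beta.$$
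The elementary symmetric functions of the $\nu_i$ are sums of principal minors of $\Gamma^\top\Gamma$. Hence $Q$ is a known polynomial in the entries of $\Gamma$.

*Step 3: recovering the direction.* Let $\mathsf D_\xi:\mathcal V\to\mathcal V$ differentiate each polynomial of a tuple with respect to $x$ in the direction $\xi$. If $\xi\perp\theta$, then $\mathcal L_\beta\mathsf D_\xi\mathbf a=\partial_\xi(\mathcal L_\beta\mathbf a)$. So $\mathsf D_\xi$ preserves $\mathcal N_\beta$, and $\Gamma\mathsf D_\xi Q=0$. By linearity, for every $\xi$,
$$\Gamma\mathsf D_\xi Q=\frac{\xi^\top\theta}{\|\theta\|^2}\,\Gamma\mathsf D_\theta Q.$$
Write $\mathsf D_i$ for differentiation in $x_i$, and set $M_{ij}=\langle\Gamma\mathsf D_iQ,\Gamma\mathsf D_jQ\rangle$ in the Frobenius inner product. Then
$$M=\mu\,\frac{\theta\theta^\top}{\|\theta\|^2},\qquad\mu=\frac{\|\Gamma\mathsf D_\theta Q\|_F^2}{\|\theta\|^2}.$$

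To bound $\mu$ below, put $v=x^\top\theta-\alpha p$ and take $a_*=b_*(v)$ and $a_k=(-\alpha)^{-k}b_k(v)$. By (11), this tuple lies in $\mathcal N_\beta$. On the other hand,
$$\mathcal L_\beta\mathsf D_\theta^m\mathbf a=m!\,\|\theta\|^{2m}\psi_m(v)\not\equiv0.$$
So $\mathsf D_\theta$ does not preserve $\mathcal N_\beta$. The continuous function $\|(\mathrm{Id}-\Pi_\beta)\mathsf D_\theta\Pi_\beta\|_F$ is therefore bounded away from zero on $\Theta\times A$. With Step 2, this gives $\mu\ge\mu_0>0$.

*Step 4: unbiased estimation.* The matrix $M$ is a known polynomial in the entries of $\Gamma$, of degree at most $k_0=4r+2$. In each monomial, replace the factors by the corresponding entries of distinct independent copies of $\hat\Gamma$. The result $\hat M$ is bounded and has mean $M$. $\square$

## EC.5. Proof of Theorem 3

The condition $n\ge C\ln T$ lets us assume that $\epsilon$ and $\kappa_2/n$ are smaller than any required constant. The experimental policies are constant, so they are fair and have zero slack. It remains to analyze the committed policy.

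### EC.5.1. Analysis of the vectors $W_{ij}$

Let $\mathbb E_0$ denote expectation conditional on the pilot data. By Hoeffding's inequality, with probability at least $1-T^{-2}$, the pilot averages of $z(y-f(z^\top\beta))$, $zz^\top$, $f'(z^\top\beta)zz^\top$ and $\operatorname{tr}\hat M$ are all within $C\epsilon$ of their means. Call such a pilot *good*.

For a good pilot, the averaged fitting objective is $c$-strongly convex, and its gradient at $\beta$ has norm at most $C\epsilon$. Therefore
$$\|\tilde\beta-\beta\|+\|\tilde H-H\|+|\tilde\mu-\mu|\le C\epsilon. \tag{12}$$
By Taylor's theorem,
$$\mathbb E_0\big[\tilde\beta+\tilde H^{-1}z(y-f(z^\top\tilde\beta))\big]-\beta=(\mathrm{Id}-\tilde H^{-1}H)(\tilde\beta-\beta)+O(\epsilon^2)=O(\epsilon^2).$$

Given *any* pilot, the $W_{ij}$ are independent, identically distributed and bounded by a constant. Moreover,
$$\mathbb E_0W_{ij}=\gamma\theta,\qquad\gamma=(1-\kappa_1\epsilon^2)\Big(1-\big(1-\tfrac\mu{\tilde\mu}\big)^2\Big)\frac{\theta^\top\mathbb E_0\hat\theta}{\|\theta\|^2}.$$
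We always have $|\gamma|\le C$. For a good pilot, the product of the last two factors is $1+O(\epsilon^2)$. A large enough constant $\kappa_1$ therefore gives
$$0\le1-C\epsilon^2\le\gamma\le1\quad\text{for every good pilot.} \tag{13}$$

### EC.5.2. Exact fairness

Fix $x$, and put $u=x^\top\theta$ and $q=\gamma u$. By (5) and independence, given the pilot, the $Z_i(x)$ are independent with density
$$\varphi_q=\sum_{k=0}^3\frac{(-q)^k}{k!}\varphi^{(k)}.$$
This density has mean $q$ and depends on $x$ only through $u$. Differentiation gives a telescoping sum:
$$\partial_q\varphi_q+\varphi_q'=-\frac{q^3}6\varphi^{(4)}. \tag{14}$$

Let $\Phi$ be the standard normal distribution function. Before the possible replacement in Step 4, the score has conditional distribution function
$$F_0(s\mid q)=\int\Phi\Big(\sqrt n\,s-\frac{t_1+\dots+t_n}{\sqrt n}\Big)\prod_i\varphi_q(t_i)\,d\mathbf t.$$
On the factor $\Phi(\cdots)$, the operator $\partial_s$ acts as $-\sum_i\partial_{t_i}$. Integrating by parts and using (14),
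$$(\partial_s+\partial_q)F_0=-\frac{nq^3}6\int\Phi(\cdots)\,\varphi^{(4)}(t_1)\prod_{i\ge2}\varphi_q(t_i)\,d\mathbf t.$$
Four further integrations by parts in $t_1$ produce a factor $n^{-2}$. Thus
$$|(\partial_s+\partial_q)F_0|\le C/n,\qquad0\le\partial_sF_0\le\sqrt n.$$
Now average over the pilot and use (13):
$$\big|\partial_u\mathbb EF_0(s\mid\gamma u)\big|\le\mathbb E\big[|\gamma|(\partial_sF_0+C/n)\big]\le\partial_s\mathbb EF_0(s\mid\gamma u)+\frac Cn+\frac{C\sqrt n}{T^2}.$$
The last term accounts for pilots that are not good, and it is at most $C/n$.

Let $F_1(s\mid u)$ be the unconditional distribution function of the final score. The uniform replacement contributes $\kappa_2/(n|\mathcal U|)$ to $\partial_sF_1$ inside $\mathcal U$ and nothing to $\partial_uF_1$. For a large enough constant $\kappa_2$, therefore,
$$|\partial_uF_1(s\mid u)|\le\partial_sF_1(s\mid u)\quad\text{for all }s\text{ in the interior of }\mathcal U.$$
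Let $e=|u-u'|$. Integrating along the segment from $(s,u)$ to $(s+e,u')$ gives
$$F_1(s\mid u)\le F_1(s+e\mid u')\quad\text{whenever }s,s+e\in\mathcal U.$$
After the scores are clipped to $\mathcal U$, this inequality holds for all real $s$. It also holds with $u$ and $u'$ exchanged. Corresponding quantiles of the two clipped scores thus differ by at most $e$, and the quantile coupling keeps them within distance $e$.

The curve $\hat\varpi$ is independent of the score, is $\delta_0$-Lipschitz, and is unaffected by clipping its argument. Applying one copy of it to both coupled scores gives the coupling required by Definition 2.

### EC.5.3. Realized policies

The distribution function of $\varphi[w]$ at $s$ has $w$-gradient of norm at most $C\varphi(s)$, and its $s$-derivative is at least $\varphi(s)/8$. By the implicit function theorem, each $Z_i(\cdot)$ is $C$-Lipschitz. So is $\hat u(\cdot)$.

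Condition on a good pilot and on no replacement. The bound $\varphi_q\le2\varphi$ gives uniform exponential tails. By Bernstein's inequality, for each $x$ we have $|\hat u(x)-\gamma x^\top\theta|\le C\epsilon$, except with probability $T^{-d-2}$. A union bound over a $1/T$-net of $\mathcal X$, together with (13), yields
$$\sup_x|\hat u(x)-x^\top\theta|\le C\epsilon \tag{15}$$
except with conditional probability $CT^{-2}$.

Let $\mathcal G$ be the event that the pilot is good, there is no replacement, and (15) holds. Then $\Pr[\mathcal G]\ge1-C/n$. On $\mathcal G$, the committed policy has slack at most $C\epsilon$.

### EC.5.4. Regret

Put $\xi(x)=(\hat u(x)-x^\top\theta)\mathbf 1_{\mathcal G}$, so that $|\xi|\le C\epsilon$. Given a good pilot and no replacement, $\hat u(x)-x^\top\theta$ has mean $(\gamma-1)x^\top\theta=O(\epsilon^2)$ and bounded second moment. By the Cauchy–Schwarz inequality, removing the event on which (15) fails changes this mean by at most $C/T$. Hence $|\mathbb E\xi(x)|\le C\epsilon^2$ for every $x$.

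The fit in Step 5 is within $C\epsilon$ of $\beta$ with probability at least $1-T^{-2}$, by the argument for (12). Lemma 2(b) then gives $\mathbb E\,\mathcal E(\hat\varpi)\le C\epsilon^2$.

Since $\hat\varpi$ is independent of $\xi$, we may apply Lemma 2(a) conditionally on $\hat\varpi$. Each committed period has expected regret at most $C\epsilon^2+\Pr[\mathcal G^c]\le C\epsilon^2$. The experimental periods cost at most $T_0$. Thus $\mathrm{Reg}\le C(n+T\epsilon^2)$. $\square$

## EC.6. Proof of Proposition 2

Constants may now depend on $k$, and we may assume that $T$ is large. Take $n=\lceil\sqrt{T\ln T}\rceil$ and $K=5k+4$. Compute $\tilde\beta$ and $\tilde H$ as in Algorithm 1. With larger constants, their bounds in (12) fail with probability at most $T^{-k-2}$. Define the polynomial map
$$\Psi(e)=\mathbb E_0\Big[z\Big(y-\sum_{j=0}^Kf^{(j)}(z^\top\tilde\beta)\frac{(z^\top e)^j}{j!}\Big)\Big],$$
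and iterate $e_0=0$, $e_{j+1}=e_j+\tilde H^{-1}\Psi(e_j)$.

Put $e^*=\beta-\tilde\beta$. For a good pilot, $\Psi(e^*)=O(\epsilon^{K+1})$, and the Jacobian of $\Psi$ equals $-\tilde H+O(\epsilon)$ on a ball of radius $C\epsilon$. Hence
$$\|e_{j+1}-e^*\|\le C\epsilon\|e_j-e^*\|+C\epsilon^{K+1},$$
and so $\|\tilde\beta+e_K-\beta\|\le C\epsilon^{K+1}$.

Given the pilot, $e_K$ is a known polynomial in finitely many means of bounded observables, and its degree and coefficients are bounded. As in Step 4 of Section EC.4, the first $d$ coordinates of $\tilde\beta+e_K$ have a bounded unbiased estimator based on a constant number of fresh observations. Use independent copies of this estimator as the $W_{ij}$, and keep Steps 4–6 of Algorithm 1 with $\tau\ge2\max_{u\in\mathcal U}|u|$.

For a good pilot, $\mathbb E_0W_{ij}=\theta+O(\epsilon^{K+1})$. Sections EC.5.3 and EC.5.4 therefore apply with $\mathbb E_0W_{ij}$ in place of $\gamma\theta$, and they give the regret bound.

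For a committed period, let $Q_x$ be the price law that would result from setting every $W_{ij}$ equal to $\theta$. By Section EC.5.2 with $\gamma=1$, these laws satisfy the coupling condition. Since $\|\varphi_q-\varphi_u\|_1\le C|q-u|$, the actual price law is within total variation
$$Cn\epsilon^{K+1}+T^{-k-2}$$
of $Q_x$. As $n\le T$ and $\epsilon\le CT^{-1/5}$, this is at most $CT^{-k}$. The experimental periods are exactly fair. $\square$
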